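# Uniform value beyond regular evaluations: trigonometric bounds on the expected cost in compact nonexpansive control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a compact nonexpansive control problem whose running cost is a continuous function of the state. X. Li proved that a single random control guarantees the limit value $V^*$, up to $\varepsilon$, for all evaluations that are almost shift invariant in total variation. We show that the controller can keep the expected running cost, *at every date*, below a trigonometric polynomial with mean $V^*+\varepsilon$. One control therefore guarantees $V^*+\varepsilon$ in the limit along every sequence of evaluations whose Fourier transforms tend to zero at all nonzero frequencies. No other sequence allows such guarantees in all compact nonexpansive problems. For a fixed initial state and after a finite time, the number of independent frequencies needed is at most the Hausdorff dimension of the invariant set, and this bound is attained. We also characterize the sequences along which the values converge to $V^*$ in all such problems. A locally averaged form of the trigonometric bound holds for bounded Borel costs without nonexpansiveness, provided the corresponding value functions form a totally bounded family.

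## 1. Introduction

Let $U$ be a compact metric space and let $\mathcal U$ be the set of *controls*, that is, Borel maps $\mathbf u:\mathbb R_+\to U$. Write $\mathbf y(t,\mathbf u,y)$ for the solution of
$$\mathbf y'(t)=f(\mathbf y(t),\mathbf u(t)),\qquad \mathbf y(0)=y.$$
Here $f:\mathbb R^d\times U\to\mathbb R^d$ is Borel, and it is Lipschitz and of linear growth in the state, uniformly in the control. The running cost $g:\mathbb R^d\times U\to\mathbb R$ is Borel and bounded. We normalize it so that $0\le g\le1$. We fix a nonempty set $Y\subseteq\mathbb R^d$ that is invariant under all controls, and $\|\cdot\|$ denotes the supremum norm on $Y$.

An *evaluation* is a probability measure $\theta\in\Delta(\mathbb R_+)$. It defines a cost and a value:
$$\gamma_\theta(y,\mathbf u)=\int g\big(\mathbf y(t,\mathbf u,y),\mathbf u(t)\big)\,d\theta(t),\qquad V_\theta(y)=\inf_{\mathbf u\in\mathcal U}\gamma_\theta(y,\mathbf u).$$
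The Cesàro mean $\bar\theta_T$ is the uniform law on $[0,T]$, with $\bar\theta_0=\delta_0$. We put $V^*=\lim_{T\to\infty}V_{\bar\theta_T}$ when the limit exists. The *asymptotic approach* asks when $V_\theta$ is close to $V^*$. The *uniform approach* asks for which evaluations $V^*$ can be guaranteed by a controller who does not know $\theta$.

For compact nonexpansive problems, Quincampoix and Renault [11] proved that $V^*$ exists and that one pure control is nearly optimal for all long Cesàro means. Li, Quincampoix and Renault [9] proved that $V_\theta\to V^*$ as $\theta$ becomes shift invariant in total variation. Li [8] then obtained the *general uniform value*: one random control is nearly optimal for all such evaluations. For general means in stochastic control, see Goreac [3].

In discrete time, Renault [12, 13] used total boundedness of families of value functions to obtain the uniform value and the general limit value. Renault and Venel [14] proved the existence of the general uniform value in compact nonexpansive gambling houses. Venel and Ziliotto obtained pathwise guarantees for Cesàro means [15], and treated history-dependent weights of small variation in finite partially observed models [16].

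These uniform results concern weights that change little under a time shift. In continuous time, the condition of [8] excludes every evaluation that inspects the system at countably many dates. For unitary flows much less is needed. By Blum and Eisenberg [1], the mean ergodic theorem holds along a sequence of weights exactly when their Fourier transforms tend to zero off the origin.

We show that the same condition governs the guarantee of $V^*$ in compact nonexpansive control. This does not follow from Li's theorem. A control that is optimal in the sense of [8] can fail along such a sequence, and the values themselves need not converge to $V^*$ (Section 3.1). We deduce the guarantee from a pointwise bound on the expected cost.

The proof has two main steps. First, delaying the evaluation acts on the value functions in an asymptotically almost periodic way. For uncontrolled contraction semigroups this phenomenon is classical (Dafermos and Slemrod [2]). Averaging over the almost periods bounds $V_\theta$ in terms of finitely many Fourier coefficients of $\theta$. Second, a duality argument turns bounds on all the $V_\theta$ into a single control. This step borrows from [8] the use of a minimax theorem and of concatenation with summable errors. It borrows from [12, 13] the pseudometric induced on states by the values.

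Section 2 gives the definitions. Section 3 states the results, illustrates them and shows their sharpness. Section 4 proves the two main theorems.

## 2. Preliminaries

For an evaluation $\theta$, put
$$TV_s(\theta)=\sup_{B\subseteq\mathbb R_+\text{ Borel}}|\theta(B)-\theta(B+s)|,\qquad \overline{TV}_S(\theta)=\sup_{0\le s\le S}TV_s(\theta),$$
$$BL(\theta)=\sup_{s,\psi}\Big|\int\big(\psi(t+s)-\psi(t)\big)\,d\theta(t)\Big|,\qquad \hat\theta(\xi)=\int e^{i\xi t}\,d\theta(t).$$
The supremum defining $BL$ is over $s\in[0,1]$ and 1-Lipschitz functions $\psi:\mathbb R_+\to[0,1]$.

**Definition 2.1.** A sequence of evaluations $(\theta_n)$ is

- *regular* if $\overline{TV}_S(\theta_n)\to0$ for all $S$ (the condition of [8, 9]);
- *weakly regular* if $BL(\theta_n)\to0$;
- *ergodic* if $\hat\theta_n(\xi)\to0$ for all $\xi\ne0$.

With $B'=(B-s)\cap\mathbb R_+$ we have $(\theta*\delta_s)(B)-\theta(B)\le\theta(B')-\theta(B'+s)$. Applying this also to complements gives $|\int(\psi(t+s)-\psi(t))\,d\theta|\le TV_s(\theta)$ for every Borel $\psi$ with values in $[0,1]$. Hence
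$$|\gamma_{\theta*\bar\theta_S}-\gamma_\theta|\le\overline{TV}_S(\theta),\qquad|\hat\theta(\xi)|\le TV_{\pi/\xi}(\theta)\quad(\xi>0).\tag{2.1}$$
For the second bound, take $\psi(t)=(1+\cos(\xi t-b))/2$ with a suitable phase $b$. The same test function gives $|\hat\theta(\xi)|\le\max(1,\xi)\lceil\pi/\xi\rceil BL(\theta)$. Thus regular sequences are weakly regular, and weakly regular sequences are ergodic.

**Definition 2.2.** The problem is *compact nonexpansive* if:

- (A.1) $Y$ is compact;
- (A.2) $g$ does not depend on the control and is continuous on $Y$;
- (A.3) $\sup_{a\in U}\inf_{b\in U}\langle y-z,f(y,a)-f(z,b)\rangle\le0$ for all $y,z\in Y$.

**Definition 2.3.** Give $\Omega=[0,1]^{\mathbb N}$ the product Lebesgue measure. A *random control* is a Borel map $\mathbf u:\Omega\times\mathbb R_+\to U$, and $\gamma_\theta(y,\mathbf u)$ then denotes its expected cost. A family $(\mathbf u^y)_{y\in Y}$ of random controls is *jointly Borel* if it is Borel in $(y,\omega,t)$.

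**Definition 2.4.** The problem has a *general limit value* if $V^*$ exists and, for each $\varepsilon>0$, there are $S,\eta>0$ such that $\overline{TV}_S(\theta)\le\eta$ implies $\|V_\theta-V^*\|\le\varepsilon$. It has a *general uniform value* if moreover, for each $\varepsilon>0$, there are $S,\eta>0$ and random controls $(\mathbf u^y)$ such that $\overline{TV}_S(\theta)\le\eta$ implies $\gamma_\theta(y,\mathbf u^y)\le V^*(y)+\varepsilon$ for all $y\in Y$.

The main theorem of [8] says that compact nonexpansive problems have a general uniform value, with jointly Borel controls. Most of our argument needs only the following weaker hypothesis.

**Definition 2.5.** Let $h\ge0$. The problem satisfies $(H_h)$ if the family $\{V_{\theta*\bar\theta_h}:\theta\in\Delta(\mathbb R_+)\}$ is totally bounded for $\|\cdot\|$. When $h=0$, we also require (A.1) and (A.2).

Let $R_t(y)$ be the closure of $\{\mathbf y(t,\mathbf u,y):\mathbf u\in\mathcal U\}$, and let $d_H$ be the Hausdorff distance. Under (A.1) and (A.2), fix a bounded, continuous, nondecreasing modulus of continuity $\kappa$ for $g$ on $Y$. The next lemma is essentially in [11]. We include a short proof.

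**Lemma 2.6.** *In a compact nonexpansive problem, for all $y,z\in Y$, $t\ge0$ and $\theta$,*
$$d_H(R_t(y),R_t(z))\le|y-z|,\qquad|V_\theta(y)-V_\theta(z)|\le\kappa(|y-z|).$$
*In particular, $(H_0)$ holds.*

*Proof.* Let $\eta>0$. By Ascoli's theorem, finitely many maps $f(\cdot,b_i)$ form an $\eta$-net of $\{f(\cdot,b):b\in U\}$ for the uniform norm on $Y$.

Given a trajectory $\mathbf y$ from $y$, build a trajectory $\mathbf z$ from $z$ as follows. On $[j\eta,(j+1)\eta)$, use a constant control $b_i$ maximizing $\langle\mathbf y(j\eta)-\mathbf z(j\eta),f(\mathbf z(j\eta),b_i)\rangle$. Since $f$ is bounded and Lipschitz on $Y$, (A.3) gives $\frac d{dt}|\mathbf y-\mathbf z|^2\le C\eta$ almost everywhere, with $C$ independent of $\eta$. Hence
$$|\mathbf y(t)-\mathbf z(t)|^2\le|y-z|^2+C\eta t.$$
Letting $\eta\to0$ proves both inequalities, the second by dominated convergence. Ascoli's theorem then gives $(H_0)$. ∎

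## 3. Main results

For a finite set $\Lambda\subset(0,\infty)$, let $\mathcal Q(\Lambda)$ be the set of functions
$$Q(t)=\operatorname{Re}\sum_{\xi\in\Lambda}a_\xi e^{i\xi t},\qquad a_\xi\in\mathbb C,\ |a_\xi|\le2.$$
They all have mean zero. The *rank* of $\Lambda$ is the dimension of its span over $\mathbb Q$. It is also the least number of basic frequencies of which all elements of $\Lambda$ are integer combinations.

**Theorem 3.1.** *Let the problem be compact nonexpansive, and let $\varepsilon>0$.*

*(i) There are a finite set $\Lambda\subset(0,\infty)$, a jointly Borel family of random controls $(\mathbf u^y)$ and polynomials $Q_y\in\mathcal Q(\Lambda)$ such that*
$$\mathbb E\,g\big(\mathbf y(t,\mathbf u^y,y)\big)\le V^*(y)+\varepsilon+Q_y(t)\tag{3.1}$$
*for all $y\in Y$ and all $t\ge0$. Consequently, for every evaluation $\theta$ and every $y\in Y$,*
$$\gamma_\theta(y,\mathbf u^y)\le V^*(y)+\varepsilon+2\sum_{\xi\in\Lambda}|\hat\theta(\xi)|.\tag{3.2}$$

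*(ii) For each $y\in Y$ there are $T\ge0$, a finite set $\Lambda_y\subset(0,\infty)$ of rank at most the Hausdorff dimension $\dim_HY$, a polynomial $Q_y\in\mathcal Q(\Lambda_y)$ and a random control for which (3.1) holds for all $t\ge T$.*

The bound in (i) extends beyond the nonexpansive class.

**Theorem 3.2.** *Assume $(H_h)$ for some $h\ge0$. Then $V_{\bar\theta_T}$ converges uniformly on $Y$ to a limit $V^*$. For each $\varepsilon>0$ there is a finite set $\Lambda\subset(0,\infty)$ with the following property. For every $y\in Y$ there are a random control $\mathbf u^y$ and $Q_y\in\mathcal Q(\Lambda)$ such that*
$$\gamma_{\delta_t*\bar\theta_h}(y,\mathbf u^y)\le V^*(y)+\varepsilon+Q_y(t)\qquad\text{for all }t\ge0.\tag{3.3}$$

The left side of (3.3) is the expected average cost over $[t,t+h]$. The convergence assertion is essentially known [9], and our proof recovers it along the way. In Theorem 3.2 we do not claim measurability in $y$. Neither theorem makes a claim about pure controls.

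**Remark 3.3.** For $h>0$, condition $(H_h)$ holds whenever $Y$ is bounded and the functions $V_{\theta*\bar\theta_h}$ are uniformly equicontinuous. This covers $\mathbf y'=A\mathbf y+B\mathbf u$ on a bounded invariant set, with $(e^{tA})_{t\ge0}$ bounded and any continuous cost $g(y,u)$. It also covers a rotation of the circle with any Borel cost. In both cases, use the same control from nearby states.

### 3.1 Illustration by a toy example

Take $Y=[-1,1]^2$, $U=[-1,1]$ and
$$x'=z-x,\qquad z'=u-z,\qquad g(x,z)=\tfrac12+\tfrac14(z-x)\ \text{ on }Y.$$
The problem is compact nonexpansive, with $b=a$ in (A.3). The running cost equals $\frac12+\frac14x'$, so its average over any window of length $S$ is within $1/(2S)$ of $\frac12$. Hence $V^*=\frac12$. By (2.1), *every* control meets the requirement of Definition 2.4 for every $\varepsilon$.

Let $\psi$ and $s$ be as in the definition of $BL$. Put
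$$x(t)=\pm\tfrac15\int_t^{t+s}\psi,\qquad z=x+x',\qquad u=x+2x'+x''.$$
Then $(x,z)\in Y$ and $|u|\le1$ almost everywhere. So this is a trajectory, and its cost is
$$\frac12\pm\frac1{20}\int\big(\psi(t+s)-\psi(t)\big)\,d\theta(t).\tag{3.4}$$

Now inspect the system at the dates $t_j=j^{3/2}$, so that $\theta_n=\frac1n\sum_{j=1}^n\delta_{t_j}$. This sequence is ergodic, because $(bj^{3/2})_j$ is equidistributed modulo 1 for every $b\ne0$ [7, Ch. 1, §3]. Take $s=1$ and $\psi(t)=(1-\min_j|t-t_j|)_+$. The two costs in (3.4) then tend to $\frac12\mp\frac1{20}$.

Thus a control that is optimal in the sense of [8] can fail along an ergodic sequence. Also, a controller who knows the dates can do strictly better than $V^*$. Guaranteeing $V^*$ and being nearly optimal are therefore different requirements.

### 3.2 Implications for the general uniform value

**Corollary 3.4.**

*(a) Under $(H_h)$ for some $h\ge0$, the general uniform value exists.*

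*(b) Under $(H_0)$, the controls given by Theorem 3.2, or by Theorem 3.1(i) when it applies, satisfy*
$$\limsup_n\ \sup_{y\in Y}\big(\gamma_{\theta_n}(y,\mathbf u^y)-V^*(y)\big)\le\varepsilon$$
*for every ergodic sequence $(\theta_n)$.*

*(c) Under $(H_0)$, $\|V_{\theta_n}-V^*\|\to0$ for every weakly regular sequence. The same controls are therefore asymptotically $\varepsilon$-optimal along all such sequences.*

*Proof.* Integrating (3.3) against $\theta$ gives
$$\gamma_{\theta*\bar\theta_h}(y,\mathbf u^y)\le V^*(y)+\varepsilon+2\sum_{\xi\in\Lambda}|\hat\theta(\xi)|.$$
With (2.1), this proves (b) and the upper bounds needed in (a) and (c).

For the lower bounds, note that $(N+t)V_{\bar\theta_{N+t}}(y)\le t+NV_{\bar\theta_N}(\mathbf y(t,\mathbf u,y))$. So $V^*$ is nondecreasing along trajectories. Choose an integer $N$ with $\|V_{\bar\theta_N}-V^*\|\le\varepsilon$. Along any trajectory from $y$, every window of length $N$ has average cost at least $V^*(y)-\varepsilon$. Hence $V_{\theta*\bar\theta_N}\ge V^*-\varepsilon$ for all $\theta$, and (2.1) gives (a).

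Under $(H_0)$, the functions $t\mapsto g(\mathbf y(t,\mathbf u,y))$ have a common modulus of continuity $m$. For $0<r\le1$, each of them is within $m(r)$ of its moving average of length $r$, which is $(1/r)$-Lipschitz. Therefore
$$|\gamma_{\theta*\bar\theta_N}-\gamma_\theta|\le2m(r)+N\,BL(\theta)/r.$$
Taking $\theta=\theta_n$, and letting $n\to\infty$ and then $r\to0$, gives the lower bound in (c). ∎

Applied with the jointly Borel controls of Theorem 3.1(i), the proof of (a) recovers Li's theorem.

### 3.3 Sharpness

The classes of sequences in Corollary 3.4(b) and (c) cannot be enlarged, and the rank bound is attained.

**Proposition 3.5.** *Let $(\theta_n)$ be a sequence of evaluations.*

*(a) If $\limsup_nV_{\theta_n}\le V^*$ pointwise in every compact nonexpansive problem, then $(\theta_n)$ is ergodic.*

*(b) If $V_{\theta_n}\to V^*$ pointwise in every compact nonexpansive problem, then $(\theta_n)$ is weakly regular.*

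*(c) For each integer $r\ge1$ there are a compact nonexpansive problem with $\dim_HY=r$ and a state $y$ such that, when $\varepsilon<1/(4r)$, every set $\Lambda_y$ as in Theorem 3.1(ii) has rank at least $r$.*

*Proof.* (a) For $\xi\neq0$, consider $\mathbf y'=i\xi\mathbf y$ on the unit circle of $\mathbb C$, with $g(y)=(1+\operatorname{Re}y)/2$. Then $V^*=\frac12$ and $V_\theta(y)=\frac12+\frac12\operatorname{Re}(y\hat\theta(\xi))$. Apply the hypothesis at $y=\pm1,\pm i$.

(b) In the toy example, (3.4) gives $\|V_\theta-V^*\|\ge BL(\theta)/20$. By Lemma 2.6, pointwise convergence of the values is uniform.

(c) Take rationally independent $\xi_1,\dots,\xi_r>0$. Consider $y_j'=i\xi_jy_j$ on the product of $r$ unit circles, with cost $g=\frac12+\frac1{2r}\sum_j\operatorname{Re}y_j$ and initial state $(1,\dots,1)$.

The right side of (3.1) minus the left side is a trigonometric polynomial with mean $\varepsilon$ that is nonnegative on $[T,\infty)$. All its Fourier coefficients thus have modulus at most $\varepsilon$. If $\xi_j\notin\Lambda_y$, its coefficient at $\xi_j$ is $-1/(4r)$. So $\Lambda_y$ contains every $\xi_j$. ∎

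In terms of the ambient dimension alone, the best rank bound lies between $\lfloor d/2\rfloor$ and $d$. We do not determine it.

Finally, $(H_h)$ cannot be replaced by the existence of a general limit value. For a related gap concerning Cesàro means in discrete time, see [10].

**Proposition 3.6.** *There is a problem satisfying (A.1) and (A.3), with a Borel cost depending only on the state, that has a general limit value but no general uniform value.*

*Proof.* On $Y=[0,1]^2$, let $x'=-x$ and $v'=u(1-v)$, with $u\in[0,1]$. Condition (A.3) holds with $b=a$. Put $\ell(s)=s-\lfloor\sqrt s\rfloor^2$. Set $g(x,v)=v$ if $x=0$, or if there are integers $i\ge0$ and $1\le j\le\ell(-\ln x)$ with $0<v-i/j<x$. Set $g=1$ otherwise.

*The general limit value is $v$.* Since $g\ge v$ and $v$ never decreases, $V_\theta(x,v)\ge v$. Fix $j\ge2$. If $x=0$ or $v>1-2/j$, then $V_\theta(x,v)\le v+2/j$.

Otherwise, let $i=\lceil jv\rceil$ and $0<b<1/j$. The controller can bring $v$ to $i/j+b$ by time $\ln j$ and keep it there. As long as $xe^{-t}>b$, the cost is then at most $v+2/j$ outside the set
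$$B=[0,\ln j]\cup\{t\ge0:\ell(t-\ln x)<j\}.$$
Letting $b\to0$ gives $V_\theta(x,v)\le v+2/j+\theta(B)$. An interval of length $S$ meets at most $\sqrt S+2$ of the intervals $[n^2,(n+1)^2)$. Comparing $\theta$ with $\theta*\bar\theta_S$, we get
$$\theta(B)\le\overline{TV}_S(\theta)+\frac{\ln j+j(\sqrt S+2)}S.$$
Choosing $j$ large and then $S$ large proves the claim.

*There is no general uniform value.* Start from $(1,0)$, where $V^*=0$. Fix $S>0$ and a pure control. There are finitely many fractions $i/j\in[0,1]$ with $j\le S$. For each of them, the inequality $0<v(t)-i/j<e^{-t}$ fails for all large $t$, because $v$ is nondecreasing. So the cost equals 1 throughout $[n^2,n^2+S]$ for all large $n$.

By dominated convergence, the cost of any random control under $\delta_{n^2}*\bar\theta_S$ tends to 1 as $n\to\infty$. Yet $TV_s(\delta_{n^2}*\bar\theta_S)\le s/S$, and $S$ is arbitrary. ∎

## 4. Proof of Theorems 3.1 and 3.2

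### 4.1 Some preliminary results

Assume $(H_h)$ throughout. In the compact nonexpansive case we take $h=0$. Write
$$W_\theta=V_{\theta*\bar\theta_h},\qquad c(t,\mathbf u,y)=\gamma_{\delta_t*\bar\theta_h}(y,\mathbf u),\qquad V^-=\liminf_{N\to\infty}V_{\bar\theta_N}.$$
Then $W_\theta(y)=\inf_{\mathbf u}\int c(t,\mathbf u,y)\,d\theta(t)$. Concatenation of controls gives
$$W_{\theta*\delta_s}(y)=\inf_{\mathbf u\in\mathcal U}W_\theta\big(\mathbf y(s,\mathbf u,y)\big).\tag{4.1}$$
The functions $c(\cdot,\mathbf u,y)$ have a common modulus of continuity $m$. For $h>0$ one can take $m(r)=r/h$. For $h=0$ this follows from (A.1) and (A.2).

Define a pseudometric on $Y$ by
$$D(y,z)=\sup_\theta|W_\theta(y)-W_\theta(z)|.$$
If $W_{\theta_1},\dots,W_{\theta_n}$ is an $\eta$-net of the family $(W_\theta)$, then $D(y,z)\le2\eta+\max_j|W_{\theta_j}(y)-W_{\theta_j}(z)|$. Hence $(Y,D)$ is totally bounded.

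#### From bounds on the values to a single control

We use a standard form of the minimax theorem.

**Lemma 4.1.** *Let $(F_i)_{i\in I}$ be continuous affine functions on a nonempty compact convex set $X$. If every finite convex combination of the $F_i$ has minimum at most $0$, then some $x\in X$ satisfies $F_i(x)\le0$ for all $i$.*

*Proof.* By compactness we may assume that $I$ is finite. Suppose the image of $X$ in $\mathbb R^I$ misses the closed negative orthant. Strict separation then gives a convex combination of the $F_i$ with positive minimum, a contradiction. ∎

Let $K(y)$ be the closed convex hull of $\{c(\cdot,\mathbf u,y):\mathbf u\in\mathcal U\}$ for locally uniform convergence. By Ascoli's theorem it is compact and metrizable. By dominated convergence, $\varphi\mapsto\int\varphi\,d\theta$ is continuous on $K(y)$. Therefore
$$W_\theta(y)=\min_{\varphi\in K(y)}\int\varphi\,d\theta.\tag{4.2}$$

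Call a bounded function $\psi:\mathbb R_+\to\mathbb R$ *admissible at $y$* if $\int\psi\,d\theta\ge W_\theta(y)$ for every finitely supported evaluation $\theta$. The admissible functions at $y$ form a convex set, and they have two further properties.

- (P1) If $\psi$ is admissible at $y$, then $\psi+D(y,z)$ is admissible at $z$.
- (P2) $\psi$ is admissible at $y$ if and only if $\psi\ge\varphi$ for some $\varphi\in K(y)$.

Property (P1) is immediate. Property (P2) follows from (4.2) and Lemma 4.1, applied to $F_t(\varphi)=\varphi(t)-\psi(t)$.

An element of $K(y)$ is a limit of expected cost functions, but only on bounded time intervals. The next two results give a one-sided approximation on the whole half-line.

**Lemma 4.2.** *Let $\psi$ be admissible at $y$, and let $\tau,\eta>0$. There is a finite family $(p_i,\mathbf u_i,\psi_i)$, with $(p_i)$ a probability vector and $\mathbf u_i\in\mathcal U$, such that:*

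1. *$\sum_ip_i\,c(t,\mathbf u_i,y)\le\psi(t)+\eta$ for $0\le t\le\tau$;*
2. *$\sum_ip_i\,\psi_i(t)\le\psi(\tau+t)+\eta$ for all $t\ge0$;*
3. *each $\psi_i$ is admissible at $\mathbf y(\tau,\mathbf u_i,y)$.*

*In the compact nonexpansive case, one family can be chosen to satisfy 1–3 at all states in a neighbourhood of $y$ in $Y$.*

*Proof.* Put $\alpha=\eta/3$. Partition $Y$ into finitely many nonempty cells $Y_l$ of $D$-diameter at most $\alpha$, and pick $z_l\in Y_l$. By (P2), there is $\varphi\in K(y)$ with $\varphi\le\psi$. Choose finite convex combinations
$$\varphi^n=\sum_ip_i^n\,c(\cdot,\mathbf u_i^n,y)$$
converging to $\varphi$. Let $y_i^n=\mathbf y(\tau,\mathbf u_i^n,y)$, and let $q_l^n$ be the total weight of the indices $i$ with $y_i^n\in Y_l$.

The tail $c(\tau+\cdot,\mathbf u_i^n,y)$ belongs to $K(y_i^n)$. If $q_l^n>0$, take the weighted average of the tails with $y_i^n\in Y_l$ and add $\alpha$. By (P1) and convexity, this function is admissible at $z_l$, so it dominates some $\varphi_l^n\in K(z_l)$. If $q_l^n=0$, choose any $\varphi_l^n\in K(z_l)$. Then
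$$\sum_lq_l^n\varphi_l^n\le\varphi^n(\tau+\cdot)+\alpha.$$
Along a subsequence, $q_l^n\to q_l$ and $\varphi_l^n\to\varphi_l\in K(z_l)$ for each $l$. Passing to the limit at each date gives
$$\sum_lq_l\varphi_l(t)\le\psi(\tau+t)+\alpha\qquad\text{for all }t\ge0.$$

Fix $n$ such that $\sum_l|q_l^n-q_l|\le\alpha$ and $\varphi^n\le\varphi+\alpha$ on $[0,\tau]$. Take $p_i=p_i^n$ and $\mathbf u_i=\mathbf u_i^n$. When $y_i^n\in Y_l$, take $\psi_i=\varphi_l+\alpha$. Item 1 is clear, and item 3 follows from (P1). Since $0\le\varphi_l\le1$,
$$\sum_ip_i\psi_i=\sum_lq_l^n\varphi_l+\alpha\le\sum_lq_l\varphi_l+2\alpha\le\psi(\tau+\cdot)+3\alpha,$$
which is item 2.

For the last assertion, apply the above with $\eta/2$ and add $\eta/2$ to each $\psi_i$. The finitely many trajectories depend continuously on the initial state, uniformly on $[0,\tau]$. Items 1 and 3 therefore persist near $y$, by the continuity of $g$, Lemma 2.6 and (P1). ∎

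**Proposition 4.3.** *If $\psi$ is admissible at $y$ and $\eta>0$, there is a random control $\mathbf u$ such that*
$$c(t,\mathbf u,y)\le\psi(t)+\eta\qquad\text{for all }t\ge0.$$
*In the compact nonexpansive case, if $\psi$ is admissible at every point of a Borel set $A\subseteq Y$, these controls can be chosen jointly Borel for $y\in A$.*

*Proof.* Fix dates $0=\tau_0<\tau_1<\cdots$ tending to infinity, and put $\eta_n=2^{-n-2}\eta$. At time $\tau_n$, the controller is at a state $y_n$ and holds a target $\Psi_n$ that is admissible at $y_n$. Initially $(y_0,\Psi_0)=(y,\psi)$.

At stage $n$, apply Lemma 4.2 to $(\Psi_n,y_n,\tau_{n+1}-\tau_n,\eta_n)$. Draw $i$ with probability $p_i$, using a new coordinate of $\Omega$. Play $\mathbf u_i(\cdot-\tau_n)$ on $[\tau_n,\tau_{n+1})$ and set $\Psi_{n+1}=\psi_i$. Each stage has finitely many histories, so this defines a random control $\mathbf u$.

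Item 2 gives, by induction,
$$\mathbb E\,\Psi_n(t)\le\psi(\tau_n+t)+\sum_{j<n}\eta_j.$$
If $\tau_n\le t\le\tau_{n+1}-h$, the window $[t,t+h]$ lies within stage $n$. Item 1 then gives
$$c(t,\mathbf u,y)\le\mathbb E\,\Psi_n(t-\tau_n)+\eta_n\le\psi(t)+\eta/2.\tag{4.3}$$
For $h=0$, the choice $\tau_n=n$ proves the first assertion.

For $h>0$, take an integer $N\ge2/\eta$. Draw $j$ uniformly in $\{0,\dots,N-1\}$, and run the construction with $\tau_n=(nN+j)h$ for $n\ge1$. Given $j$, the bound (4.3) holds outside the intervals $(\tau_n-h,\tau_n)$. Each date belongs to such an interval for at most one $j$. Since $c\le1$ and $\psi\ge0$, averaging over $j$ gives $c(t,\mathbf u,y)\le\psi(t)+\eta/2+1/N$, as required.

It remains to prove joint measurability. For each stage and each target, cover the states at which that target is admissible by countably many relatively open neighbourhoods given by Lemma 4.2. Use the family attached to the first neighbourhood containing the current state. Only countably many targets and pure controls then occur. For each of these controls, $y_{n+1}$ is a continuous function of $y_n$. By induction on $n$, all states and choices are Borel in $(y,\omega)$. ∎

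#### Almost periodicity

We use the following classical facts [6, Ch. VI, §5]. A bounded continuous function $k$ on $\mathbb R$ is *almost periodic* if its translates are totally bounded for the uniform norm. Equivalently, it is a uniform limit of trigonometric polynomials. It has a mean $M(k)=\lim_N\frac1N\int_0^Nk$, which is positive if $k\ge0$ and $k\not\equiv0$. Its coefficients $k_\xi=M(ke^{-i\xi\cdot})$ satisfy Parseval's identity $\sum_\xi|k_\xi|^2=M(|k|^2)$.

**Lemma 4.4.** *Let $\sigma$ be a totally bounded pseudometric on $\mathbb R_+$. Assume that $\sigma(s+r,s'+r)\le\sigma(s,s')$ for all $r,s,s'\ge0$, and that $\sigma(0,s)\to0$ as $s\to0$. Then*
$$\rho(s)=\lim_{T\to\infty}\sigma(T,T+|s|)$$
*exists uniformly in $s\in\mathbb R$. The map $(s,s')\mapsto\rho(s-s')$ is a totally bounded pseudometric on $\mathbb R$, and $\rho$ is almost periodic.*

*Proof.* The limit exists by monotonicity. The functions $s\mapsto\sigma(T,T+s)$ are 1-Lipschitz on the totally bounded space $(\mathbb R_+,\sigma)$, so the convergence is uniform.

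For all real $s,s'$ we have $\rho(s-s')=\lim_T\sigma(T+s,T+s')$, so this is a pseudometric. It is at most $\sigma(|s|,|s'|)$ when $s$ and $s'$ have the same sign, so it is totally bounded. Finally,
$$\sup_t|\rho(t+s)-\rho(t+s')|\le\rho(s-s')\le\sigma(0,|s-s'|).$$
Thus $\rho$ is continuous and its translates are totally bounded. ∎

**Lemma 4.5.** *Let $k\ge0$ be almost periodic with $M(k)=1$, and let $\eta>0$. There is a finite set $\Lambda\subseteq\{\xi>0:k_\xi\ne0\}$ with the following property. Suppose that $y\in Y$, an evaluation $\theta$ and $\beta\ge0$ satisfy*
$$W_\theta(y)\le W_{\theta*\delta_s}(y)+\beta\quad\text{for all }s\ge0\text{ with }k(s)>0.\tag{4.4}$$
*Then*
$$W_\theta(y)\le V^-(y)+\beta+\eta+\sqrt2\sum_{\xi\in\Lambda}|\hat\theta(\xi)|.$$

*Proof.* By Parseval's identity, choose $\Lambda$ such that $2\sum_{\xi>0,\,\xi\notin\Lambda}|k_\xi|^2\le\eta^2$. Put $k^\theta(r)=\int k(r-t)\,d\theta(t)$. Approximating $k$ by trigonometric polynomials shows that $k^\theta$ is almost periodic, with coefficients $k_\xi\hat\theta(-\xi)$. Since $k_0=1$ and $|k_{-\xi}|=|k_\xi|\le1$, the Cauchy–Schwarz inequality gives
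$$M(|k^\theta-1|)\le\Big(\sum_{\xi\ne0}|k_\xi|^2|\hat\theta(\xi)|^2\Big)^{1/2}\le\eta+\sqrt2\sum_{\xi\in\Lambda}|\hat\theta(\xi)|.\tag{4.5}$$

Let $\mathbf u\in\mathcal U$ and write $c(t)=c(t,\mathbf u,y)$. Multiply (4.4) by $k(s)/N$ and integrate over $[0,N]$:
$$\begin{aligned}
(W_\theta(y)-\beta)\,\frac1N\int_0^Nk
&\le\frac1N\int\!\!\int_t^{t+N}c(r)\,k(r-t)\,dr\,d\theta(t)\\
&\le\frac1N\int_0^Nc(r)\,k^\theta(r)\,dr+e_N\\
&\le\gamma_{\bar\theta_N}(y,\mathbf u)+\frac hN+\frac1N\int_0^N|k^\theta-1|+e_N.
\end{aligned}$$
Here $e_N=(\sup k)\int\min(t/N,1)\,d\theta(t)$ accounts for the set $[t,t+N]\setminus[0,N]$. It tends to zero and does not depend on $\mathbf u$. Take the infimum over $\mathbf u$, then the lower limit as $N\to\infty$, and apply (4.5). ∎

### 4.2 Main part of the proof

Part A bounds every $W_\theta$ by Fourier coefficients of $\theta$. Part B constructs the controls, proving Theorems 3.2 and 3.1(i). Part C proves the rank bound.

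#### Part A. A bound for all evaluations

Define
$$\sigma(s,s')=\sup_\theta\|W_{\theta*\delta_s}-W_{\theta*\delta_{s'}}\|.$$
Since $\theta*\delta_r$ is again an evaluation, $\sigma(s+r,s'+r)\le\sigma(s,s')$. Also $\sigma(0,s)\le m(s)$.

By (4.1), $\|W_{\theta*\delta_s}-W_{\theta'*\delta_s}\|\le\|W_\theta-W_{\theta'}\|$. So if $W_{\theta_1},\dots,W_{\theta_n}$ is an $\alpha$-net of $(W_\theta)$, then
$$\sigma(s,s')\le2\alpha+\max_j\|W_{\theta_j*\delta_s}-W_{\theta_j*\delta_{s'}}\|.$$
By $(H_h)$, the tuples $(W_{\theta_j*\delta_s})_{j\le n}$, for $s\geq 0$, form a totally bounded set. Hence $\sigma$ is totally bounded, and Lemma 4.4 provides a function $\rho$.

Fix $\eta>0$. Choose $T$ such that $\sigma(T,T+s)\le\rho(s)+\eta$ for all $s\ge0$. Since $\rho(0)=0$, we may define
$$k=\frac{(\eta-\rho)_+}{M\big((\eta-\rho)_+\big)}.$$
Let $\Lambda_1$ be the set that Lemma 4.5 attaches to $k$ and $\eta$.

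Given $\theta$, let $\theta'$ be its image under $t\mapsto\max(t,T)$. Then $\theta'=\theta''*\delta_T$ for some evaluation $\theta''$. So $\|W_{\theta'}-W_{\theta'*\delta_s}\|\le2\eta$ whenever $s\ge0$ and $k(s)>0$. Replacing $\theta'$ by $\theta$ changes each of these two values by at most $\theta([0,T])$. Thus (4.4) holds at every $y$, with
$$\beta=2\eta+2\theta([0,T]).$$

We bound the last term with a Fejér kernel. Take an integer $n\ge\max(16,4/\eta)$. Choose $\nu>0$ so small that
$$F(t)=\Big|\frac1n\sum_{j=0}^{n-1}e^{ij\nu t}\Big|^2=\frac1n+\sum_{j=1}^{n-1}\frac{2(n-j)}{n^2}\cos(j\nu t)$$
is at least $\frac12$ on $[0,T]$. Then
$$2\theta([0,T])\le4\int F\,d\theta\le\eta+\frac12\sum_{j=1}^{n-1}|\hat\theta(j\nu)|.$$
Put $\Lambda=\Lambda_1\cup\{\nu,2\nu,\dots,(n-1)\nu\}$. Since $\sqrt2+\frac12<2$, Lemma 4.5 gives
$$W_\theta(y)\le V^-(y)+4\eta+2\sum_{\xi\in\Lambda}|\hat\theta(\xi)|\qquad\text{for all }\theta\text{ and all }y\in Y.\tag{4.6}$$

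Apply this to $\theta=\bar\theta_N$. Its Fourier transform tends to zero on $\Lambda$, and $\|W_{\bar\theta_N}-V_{\bar\theta_N}\|\le h/N$. Since $\eta$ is arbitrary, $\limsup_NV_{\bar\theta_N}\le V^-$. So $V^*$ exists and equals $V^-$. The functions $W_{\bar\theta_N}$ are 1-Lipschitz on the totally bounded space $(Y,D)$. Hence the convergence is uniform, and $V^*$ is 1-Lipschitz for $D$.

#### Part B. Construction of the controls

Take $\eta=\varepsilon/7$ and $\Lambda$ as in (4.6). Fix $z\in Y$. On the compact convex set $K(z)\times\mathcal Q(\Lambda)$, consider the continuous affine functions
$$F_t(\varphi,Q)=\varphi(t)-V^*(z)-4\eta-Q(t),\qquad t\ge0.$$
For a finitely supported $\theta$, (4.2) and (4.6) give
$$\min_{\varphi,Q}\int F_t(\varphi,Q)\,d\theta(t)=W_\theta(z)-V^*(z)-4\eta-2\sum_{\xi\in\Lambda}|\hat\theta(\xi)|\le0.$$
By Lemma 4.1 and (P2), there is $Q^z\in\mathcal Q(\Lambda)$ such that $V^*(z)+4\eta+Q^z$ is admissible at $z$.

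Partition $Y$ into finitely many cells of $D$-diameter at most $\eta$, and choose a point $z$ in each. In the compact nonexpansive case, Lemma 2.6 lets us take Borel cells. By (P1), $V^*(z)+5\eta+Q^z$ is admissible at every $y$ in the cell of $z$. Proposition 4.3 gives random controls such that, for all $t\ge0$,
$$c(t,\mathbf u^y,y)\le V^*(z)+6\eta+Q^z(t)\le V^*(y)+\varepsilon+Q^z(t).$$
They are jointly Borel in the compact nonexpansive case. With $Q_y=Q^z$, this proves Theorem 3.2 and (3.1). Integrating (3.1) against $\theta$ gives (3.2).

#### Part C. The number of frequencies

Now let the problem be compact nonexpansive, and fix $y\in Y$. For a compact set $A\subseteq Y$, put $R_t(A)=\bigcup_{x\in A}R_t(x)$. By Lemma 2.6, the maps $R_t$ form a semigroup of $d_H$-nonexpansive maps on the nonempty compact subsets of $Y$.

By (4.1) and continuity, $V_{\theta*\delta_s}(x)=\min_{R_s(x)}V_\theta$. Taking $\theta=\bar\theta_N$ and letting $N\to\infty$ gives
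$$V^*(x)=\min_{R_s(x)}V^*\qquad(x\in Y,\ s\ge0).\tag{4.7}$$

*Step 1: choice of a base point.* Let $Z$ be the set of points $x$ in the closure of $\bigcup_tR_t(y)$ with $V^*(x)=V^*(y)$. It is compact and contains $y$. Take a dense sequence $(w_j)_{j\ge1}$ in $Y$, and put
$$\Phi(A)=\sum_j2^{-j}\operatorname{dist}(w_j,A),\qquad E(x)=\limsup_{t\to\infty}\Phi(R_t(x)).$$
The function $E$ is 1-Lipschitz, so it attains its maximum over $Z$ at some point $z$.

By (4.7), for each $s\ge0$ we can choose $z_s\in R_s(z)$ with $V^*(z_s)=V^*(z)$. Then $z_s\in Z$ and $R_t(z_s)\subseteq R_{t+s}(z)$. We claim that
$$d_H\big(R_t(z_s),R_{t+s}(z)\big)\longrightarrow0\qquad\text{as }t\to\infty.\tag{4.8}$$

This distance is nonincreasing in $t$. Suppose that it is always at least $3\alpha>0$, and choose $J$ so that $w_1,\dots,w_J$ is an $\alpha$-net of $Y$. For each $t$, some point of $R_{t+s}(z)$ lies at distance at least $3\alpha$ from $R_t(z_s)$. A point $w_j$ with $j\le J$ within $\alpha$ of it satisfies
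$$\operatorname{dist}(w_j,R_t(z_s))\ge\operatorname{dist}(w_j,R_{t+s}(z))+\alpha.$$
For every other index, the inclusion gives the same inequality without the term $\alpha$. Hence $\Phi(R_t(z_s))\ge\Phi(R_{t+s}(z))+2^{-J}\alpha$ for all $t$. This gives $E(z_s)>E(z)$, a contradiction. So (4.8) holds.

*Step 2: the group of frequencies.* The pseudometric $\sigma_z(s,s')=d_H(R_s(z),R_{s'}(z))$ satisfies the hypotheses of Lemma 4.4. Indeed, the nonempty compact subsets of $Y$ form a compact space, the maps $R_t$ are nonexpansive, and $f$ is bounded on $Y\times U$. Let $\rho_z$ be the function given by the lemma. By (4.8) and Lemma 2.6,
$$\rho_z(s-s')=\lim_{t\to\infty}d_H\big(R_t(z_s),R_t(z_{s'})\big)\le|z_s-z_{s'}|\qquad(s,s'\ge0).\tag{4.9}$$

Let $G$ be the separated completion of $(\mathbb R,+)$ for the invariant pseudometric $\rho_z(s-s')$. It is a compact metric abelian group. The natural homomorphism $\iota:\mathbb R\to G$ is continuous and has dense range. The closure of $\iota(\mathbb R_+)$ is a closed subsemigroup of a compact group, hence a subgroup, hence all of $G$.

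By (4.9), the map $z_s\mapsto\iota(s)$ is well defined and 1-Lipschitz. It extends to a 1-Lipschitz map from a compact subset of $Y$ onto $G$. Therefore $\dim_HG\le\dim_HY$.

We now use two classical theorems.

- The topological dimension of a compact metric space is at most its Hausdorff dimension (Szpilrajn; see [5, Ch. VII]).
- The topological dimension of a compact abelian group, when finite, equals the torsion-free rank of its character group (Pontryagin; see [4, Theorem 24.28]).

Through the relation $\chi(\iota(s))=e^{i\xi s}$, the characters $\chi$ of $G$ are identified with a subgroup $\Gamma\subseteq\mathbb R$. By the two theorems, $\Gamma$ has rank at most $\dim_HY$.

*Step 3: conclusion.* Put $\eta=\varepsilon/4$, and choose $\alpha>0$ with $\kappa(2\alpha)\le\eta$. Let $k$ be $(\alpha-\rho_z)_+$ divided by its mean. It is the composition of $\iota$ with a continuous function on $G$. Such a function is a uniform limit of linear combinations of characters, so $k_\xi=0$ for $\xi\notin\Gamma$. The set $\Lambda_y$ that Lemma 4.5 attaches to $k$ and $\eta$ is therefore contained in $\Gamma$, and it has the required rank.

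Choose $T_0$ such that $\sigma_z(T_0,T_0+s)\le\rho_z(s)+\alpha$ for all $s\ge0$. An evaluation carried by $[T_0,\infty)$ has the form $\theta'=\theta''*\delta_{T_0}$. The values $V_{\theta'}(z)$ and $V_{\theta'*\delta_s}(z)$ are the minima of $V_{\theta''}$ over $R_{T_0}(z)$ and $R_{T_0+s}(z)$ respectively. When $k(s)>0$, they differ by at most $\kappa(2\alpha)\le\eta$. Lemma 4.5 gives
$$V_{\theta'}(z)\le V^*(z)+2\eta+2\sum_{\xi\in\Lambda_y}|\widehat{\theta'}(\xi)|.$$

Since $z\in Z$, there are $T_1\ge0$ and $z'\in R_{T_1}(y)$ with $|z'-z|\le\alpha$. Put $T=T_0+T_1$. Any $\theta$ carried by $[T,\infty)$ equals $\theta'*\delta_{T_1}$ with $\theta'$ as above, and $|\hat\theta|=|\widehat{\theta'}|$. As $V^*(z)=V^*(y)$, we obtain
$$V_\theta(y)\le V_{\theta'}(z')\le V^*(y)+3\eta+2\sum_{\xi\in\Lambda_y}|\hat\theta(\xi)|.$$

Apply Lemma 4.1 as in Part B, now with the index set $[T,\infty)$. It gives $\varphi\in K(y)$ and $Q_y\in\mathcal Q(\Lambda_y)$ such that $\varphi\le V^*(y)+3\eta+Q_y$ on $[T,\infty)$. Proposition 4.3, applied to $\varphi$, provides a random control satisfying (3.1) for all $t\ge T$. This proves Theorem 3.1(ii). ∎
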